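\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\header}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\remarks}{\smallskip\noindent\textbf{Remarks.}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sieve}{\textsc{SieveADN}}
\newcommand{\Basic}{\textsc{BasicReduction}}
\newcommand{\Hist}{\textsc{HistApprox}}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Influence Tracking in Time-Decaying Networks:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Shang, Wang, Lui and Zhang proposed three algorithms, \Sieve, \Basic\ and
\Hist, for tracking $k$ influential nodes in a network whose edges expire. Their
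main theorem asserts that \Hist\ is $(1/3-\epsilon)$-approximate. We give a
short, self-contained analysis of all three, based on a single inequality. For
the pseudo-code as printed, it proves the theorem with the better factor
$1/(2+\epsilon)$. However, \Hist\ was evidently meant to skip empty groups of
edges, and for that version the theorem is false: a four-step stream defeats
every constant factor. For that version, with instances that remember their best
answer, we prove the factor $1/3-\epsilon$ for every fixed monotone submodular
objective by adding two copies of our inequality. On two-layer networks the same
addition gives $1/4-\epsilon$, and the constant $1/4$ is tight.
\end{abstract}

\section{Introduction}

When one user of a social network forwards the post of another, we learn that
the second has influenced the first. Such evidence ages, so the best $k$ users
with whom to start a campaign change over time. Zhao et al.~\cite{Zhao} model
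this by a \emph{time-decaying dynamic interaction network} (TDN), in which each
interaction is an edge with a lifetime. Their algorithm \Sieve\ handles networks
that only grow. \Basic\ runs one \Sieve\ instance per lifetime, and \Hist\ prunes
instances of similar value. Their main theorem~\cite[Thm.~7]{Zhao} states that
\Hist\ is $(1/3-\epsilon)$-approximate at all times.

\header{The existing analysis.}
The proof in~\cite{Zhao} has three layers. It guesses a threshold from the
optimum and treats full and non-full candidate sets separately. It then follows
pairs of instances back through three moments of their history. Finally, it
invokes a sliding-window result of Epasto et al.~\cite{Epasto}, whose proof
needs a refined threshold analysis and a min--max calculation.

\header{Present work: an additive certificate.}
We choose the threshold from the value $g$ that the algorithm has already found.
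A candidate set whose threshold is just above $g/k$ cannot be full, since it
would then be worth more than $g$. Hence every set $X$ is worth at most
$g+(1+\epsilon)g|X|/k$. One copy of this bound gives the factor $1/2$, and the
sum of two copies gives $1/3$. The bound passes to subsets of the edges, so it
can be carried forward as an invariant and no history has to be reconstructed.

\header{Contributions.}
The truth of the main theorem depends on a detail of the pseudo-code. As
printed, \Hist\ runs its update routine for every lifetime $l=1,\dots,L$ in each
step. We call this the \emph{full loop}. The \emph{sparse loop} runs it only when
an edge of lifetime $l$ has arrived. The proof and the efficiency discussion
in~\cite{Zhao} concern the sparse loop, and the companion paper~\cite{ZhaoAAAI}
makes that test explicit. We settle both versions.
\begin{itemize}
\item We prove the factor $1/(2+\epsilon)$ for \Sieve, \Basic\ and the full loop,
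with no additional assumption (Theorems~\ref{thm:sieve} and~\ref{thm:full}).
\item We give a simpler proof of the factor $1/3-\epsilon$ for the sparse loop in
the setting of~\cite{Epasto,ZhaoAAAI}, where the objective is fixed, and for a
class of TDNs (Theorems~\ref{thm:gap} and~\ref{thm:third}).
\item We do not prove the sparse-loop claim for all TDNs, because it is false
(Theorem~\ref{thm:false}).
\end{itemize}
The proofs use no outside result. Those not given in the text follow the
references.

\section{Preliminaries and Problem Formulation}

\subsection{The TDN Model}

At each time $t=1,2,\dots$ a batch of directed edges arrives, each with a
lifetime in $\{1,\dots,L\}$. Lifetimes drop by one per step, and an edge is
\emph{live} while its lifetime is positive. Let $E_t$ be the set of live edges.
``Lifetime'' always means the remaining lifetime.

For an edge set $H$, let $R_H(v)$ be the set of nodes reachable from $v$ in $H$.
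It contains $v$ if $v$ lies on an edge of $H$, and is empty otherwise. The
\emph{spread} of a node set $S$ and the \emph{gain} of a node $v$ are
\begin{align*}
f_H(S)&=\Bigl|\bigcup\nolimits_{u\in S}R_H(u)\Bigr|,\\
\delta_H(v\mid S)&=f_H(S\cup\{v\})-f_H(S).
\end{align*}

\subsection{Problem Formulation}

Fix an integer $k\ge1$ and $\epsilon\in(0,1)$.

\begin{problem}
At each time $t$, output at most $k$ nodes whose spread in $E_t$ is close to
$\OPT_t=\max_{|S|\le k}f_{E_t}(S)$.
\end{problem}

Our proofs also cover the model of~\cite{Epasto,ZhaoAAAI}.

\begin{example}[Element streams]
Let $f$ be a fixed monotone submodular function with $f(\emptyset)=0$, whose
ground elements arrive with lifetimes. Each element plays the role of both an
edge and a node, and $f_H(S)=f(S\cap H)$.
\end{example}

Both models have the following properties for $H\subseteq H'$.
\begin{itemize}
\item[F1] $f_H$ is monotone and submodular, $f_H(\emptyset)=0$, and
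$0=f_\emptyset\le f_H\le f_{H'}$.
\item[F2] If $f_{H'}(\{v\})=f_H(\{v\})$, then
$\delta_{H'}(v\mid S)\le\delta_H(v\mid S)$ for every $S$.
\end{itemize}
F1 is immediate. For F2 in a TDN, the set reached by $v$ is unchanged while the
set reached by $S$ can only grow. In an element stream, F2 is submodularity of
$f$ if $v\in H$, and both gains are zero otherwise.

\section{A Basic Inequality}

\subsection{\Sieve: Bounding Every Set by the Current Value}

Let $\Gamma=\{(1+\epsilon)^i/(2k):i\in\mathbb Z\}$. An instance of \Sieve\
\cite[Alg.~1]{Zhao} \emph{holds} the set $H$ of edges fed to it so far. It
maintains $\Delta=\max_v f_H(\{v\})$ and a \emph{candidate} set $S_\theta$ for
each threshold $\theta\in\Gamma\cap[\Delta/(2k),\Delta]$.

When fed a batch, it first updates $H$ and $\Delta$, discards thresholds that
leave the range, and opens an empty candidate for each one that enters. It then
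\emph{examines}, in any order, every node $v$ for which $f_H(\{v\})$ changed. The
node joins each $S_\theta$ with $|S_\theta|<k$ and
$\delta_H(v\mid S_\theta)\ge\theta$. The \emph{answer} is a candidate maximizing
$f_H$, and this maximum is the \emph{value} of the instance (zero if there is no
candidate).

\begin{definition}
An edge set $H$ is \emph{$c$-bounded} if
\[
f_H(X)\le c\,\bigl(1+(1+\epsilon)|X|/k\bigr)\quad\text{for every node set }X.
\]
\end{definition}

\begin{theorem}\label{thm:sieve}
The edges held by a \Sieve\ instance of value $g$ form a $g$-bounded set.
\end{theorem}

Taking $|X|\le k$ shows that \Sieve\ has approximation factor
$1/(2+\epsilon)\ge1/2-\epsilon$, which is~\cite[Thm.~2]{Zhao}.

\subsection{\Basic: One Instance per Lifetime}

\Basic\ keeps instances $\CA_1,\dots,\CA_L$ and feeds an arriving edge of
lifetime $l$ to $\CA_1,\dots,\CA_l$. At the end of a step it outputs the answer
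of $\CA_1$, discards $\CA_1$, lowers the other indices by one, and starts a fresh
$\CA_L$. Indices and lifetimes fall together, so $\CA_1$ holds exactly $E_t$ when
it answers. Theorem~\ref{thm:sieve} again gives the factor $1/(2+\epsilon)$, and
hence~\cite[Thm.~4]{Zhao}.

\section{HistApprox: Accounting for Pruned Edges}

\subsection{Basic Idea}

After pruning, the first instance may miss some live edges. Those edges were once
held by an instance of hardly larger value, so Theorem~\ref{thm:sieve} bounds
them too. Thus $E_t$ is the union of two bounded sets. What remains is to decide
whether the two bounds may be added.

\subsection{Algorithm Description}

\Hist\ \cite[Alg.~3]{Zhao} keeps instances $\CA_x$ only for some indices
$x_1<x_2<\cdots$, initially none. Write $g(x)$ for the value of $\CA_x$. At time
$t$, let $\bar E_l$ be the group of arriving edges with lifetime $l$.
\emph{Processing $l$} consists of three operations.
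\begin{enumerate}
\item \emph{Insert.} If $l$ is not an index, make it one. If there is a next
larger index $l^*$, let $\CA_l$ be a copy of $\CA_{l^*}$ and feed it the edges of
$E_t$ with lifetime in $[l,l^*)$. Otherwise start $\CA_l$ fresh.
\item \emph{Feed.} Feed $\bar E_l$ to every $\CA_x$ with $x\le l$.
\item \emph{Prune.} For each index $i$, find the largest index $j>i$ with
$g(j)\ge(1-\epsilon)g(i)$, if any, and delete all indices strictly between $i$
and $j$.
\end{enumerate}
The full loop processes $l=1,\dots,L$, and the sparse loop omits those $l$ with
$\bar E_l=\emptyset$. The algorithm then outputs the answer of $\CA_{x_1}$.
Finally it performs a \emph{Shift}: it deletes index $1$, if present, and lowers
the other indices by one.

Call a live edge \emph{entered} once its group has gone through Feed. The largest
index is never pruned, so every entered edge has an index at or above its
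lifetime. In particular a fresh instance misses nothing, and if there is no index
at output time then $E_t$ is empty. Each of the four operations therefore
preserves the following fact.
\begin{itemize}
\item[$(*)$] $\CA_x$ holds every entered edge of lifetime at least $x$, and holds
only live edges of lifetime at least $x$.
\end{itemize}
At output time all of $E_t$ is entered. By $(*)$ and F1, the output has spread at
least $g(x_1)$ in $E_t$.

\subsection{Algorithm Analysis}

\begin{theorem}\label{thm:full}
On every TDN, \Hist\ with the full loop satisfies
\[
g(x_1)\ge\OPT_t/(2+\epsilon)\ge(1/3-\epsilon)\OPT_t
\]
at every time $t$. So does the sparse loop if it always processes $l=1$ as well.
\end{theorem}
\begin{proof}
Processing $l=1$ makes $1$ an index, and the smallest index is never pruned. By
$(*)$, $\CA_1$ holds $E_t$ at output time. Apply Theorem~\ref{thm:sieve}.
\end{proof}

We turn to the sparse loop. The proof in~\cite{Zhao} assumes that the value of an
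instance never decreases. Since the best candidate may be discarded with its
threshold, we enforce this as in~\cite{Chen}: an instance \emph{remembers} its
previous answer as one extra candidate, to which no nodes are added.
Theorem~\ref{thm:sieve} still applies, because its proof uses only
$g\ge f_H(S_\theta)$.

The \emph{gap} of an index $x$ is the set of entered edges whose lifetime lies
strictly between $x$ and the preceding index (or $0$, if $x=x_1$).

\begin{theorem}\label{thm:gap}
If instances remember their answers, then the gap of every index $x$ is
$\frac{g(x)}{1-\epsilon}$-bounded.
\end{theorem}

Call a TDN \emph{two-layer} if no node has both an incoming and an outgoing edge.
The place--user check-in networks studied in~\cite{Zhao} are of this kind.

\begin{theorem}\label{thm:third}
If instances remember their answers, then the sparse loop has the following
guarantees at every time $t$.
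\begin{itemize}
\item[(a)] $g(x_1)\ge\frac{1-\epsilon}{3+\epsilon}\OPT_t\ge(1/3-\epsilon)\OPT_t$
on every element stream, and on every TDN in which the live edges reachable from
any one node have a common lifetime.
\item[(b)] $g(x_1)\ge\frac{1-\epsilon}{4+2\epsilon}\OPT_t\ge(1/4-\epsilon)\OPT_t$
on every two-layer TDN.
\end{itemize}
\end{theorem}

Some restriction on the network is necessary.

\begin{theorem}\label{thm:false}
Consider the sparse loop, with or without remembered answers, on TDNs in which
every edge arrives with lifetime $3$. Fix any $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] For all $k,n\ge1$ there is a stream on which the output at time $4$
has spread $2k$, while $\OPT_4\ge2n+1$.
\item[(b)] For every $k\ge2$ there are two-layer streams, and orders of examining
nodes, on which the approximation ratio tends to $1/4$.
\end{itemize}
\end{theorem}

\remarks

\textbullet\ The step that fails in~\cite{Zhao} is the appeal to~\cite{Epasto},
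which concerns a fixed submodular function of the stream items. In a TDN the
items are edges. Spread is submodular in the seed nodes, but it is not even
subadditive in the edges: two matchings can form a long path.

\textbullet\ Processing $l=1$ feeds the missed edges to a copy of the first
instance. Zhao et al.\ mention such a catch-up as an optional way to reach
$1/2-\epsilon$. By Theorem~\ref{thm:false}, omitting it forfeits every constant
factor. The catch-up can be expensive, and we make no claim about the separate
cost bounds of~\cite[Thm.~8]{Zhao}.

\textbullet\ A standard dyadic schedule (cf.~\cite{Chan,Peng}) gives the factor
$1/(2+\epsilon)$ on all TDNs with few instances. For each dyadic time interval
$I\ni t$ of length at most $L$, keep an instance holding the edges that are live
throughout $I$. These edges are known when $I$ begins. At that moment, copy the
instance of the parent interval (or start fresh if the parent is longer than $L$)
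and feed it the difference. The instance of $\{t\}$ holds $E_t$, so
Theorem~\ref{thm:sieve} applies. There are $\lfloor\log_2L\rfloor+1$ instances,
and each edge is fed at most twice per interval length.

\section{Related Work}

\header{Threshold Algorithms.}
\Sieve\ adapts \textsc{SieveStreaming} of Badanidiyuru et al.~\cite{Bad}. For
element streams and $|X|\le k$, the inequality of Theorem~\ref{thm:sieve} is a
rearrangement of~\cite[Lemma~4.1]{Epasto}, up to the $\epsilon$ terms. That lemma
is proved by choosing a threshold for each size of $X$ and distinguishing two
cases. Our proof uses one threshold for all $X$, and the full case cannot occur.
Kazemi et al.~\cite{Kazemi} use the observation $|S_\theta|\le g/\theta$ to bound
memory, while keeping the two-case proof of the approximation factor. Thresholds
proportional to the current value divided by $k$ appear as acceptance rules
in~\cite{BFS,Kuhnle}.

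\header{Sliding Windows and Smooth Histograms.}
The pruning rule comes from Braverman and Ostrovsky~\cite{BO}. Chen et
al.~\cite{Chen} used it to obtain $1/4-\epsilon$ for element streams, and
Krauthgamer and Reitblat~\cite{KR} applied it to general subadditive functions.
Theorem~\ref{thm:third}(b) rests on the same use of subadditivity. The closest
earlier proof is that of Epasto et al.~\cite[Thm.~4.3]{Epasto}, and the idea of
splitting the optimum in two to reach $1/3$ is theirs. We replace their min--max
step by a sum, and their look back in time by an invariant.

\header{Streams with Known Lifetimes.}
Zhao et al.~\cite[Thm.~3]{ZhaoAAAI} state the factor $1/3-\epsilon$ for element
streams with arbitrary lifetimes. Theorem~\ref{thm:third}(a) proves it for
instances that remember their answers. Chan~\cite{Chan} and Peng and
Rubinstein~\cite{Peng} give general reductions from known deletions to
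insertion-only algorithms.

\section{Conclusion}

One inequality, obtained from the threshold just above $g/k$, gives the
guarantees of \Sieve, \Basic\ and \Hist\ as printed. When empty groups are
skipped, the live edges split into two sets that each satisfy this inequality.
Adding the two gives $1/3-\epsilon$ for fixed objectives and $1/4-\epsilon$ for
two-layer networks. On general TDNs a path can alternate between the two sets,
and no constant factor holds.

\section*{Proof of Theorem~\ref{thm:sieve}}

Assume $\Delta>0$, since otherwise $f_H=0$. A threshold above $\Delta$ would have
rejected every node so far. We may therefore regard each $\theta\in\Gamma$ with
$\theta\ge\Delta/(2k)$ as present from the start, with $S_\theta=\emptyset$ while
$\theta>\Delta$. For all these thresholds,
\begin{gather}
\theta|S_\theta|\le f_H(S_\theta)\le g,\label{eq:paid}\\
|S_\theta|<k\ \Longrightarrow\ \delta_H(v\mid S_\theta)<\theta
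\text{ for every }v.\label{eq:small}
\end{gather}
Indeed, each accepted node raised the spread by at least $\theta$, and new edges
never lower it. For~\eqref{eq:small}, the gain of $v$ was below $\theta$ just
after its last examination (or at the start, if it was never examined). Since
then, neither new members of $S_\theta$ (by F1) nor new edges (by F2) have raised
it.

Some threshold lies in $(\Delta/2,\Delta]$. Its candidate is nonempty
by~\eqref{eq:small}, so $g>\Delta/2$ by~\eqref{eq:paid}. Hence both facts apply to
the $\theta\in\Gamma$ with $g/k<\theta\le(1+\epsilon)g/k$. For this threshold,
\eqref{eq:paid} gives $|S_\theta|<k$. By F1 and~\eqref{eq:small}, every $X$
satisfies
\[
f_H(X)\le f_H(S_\theta)+\sum_{v\in X}\delta_H(v\mid S_\theta)\le g+\theta|X|,
\]
which is the required bound. \qed

\section*{Proof of Theorem~\ref{thm:gap}}

We use induction on the operations. Values never decrease, and by F1 a subset of
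a $c$-bounded set is $c'$-bounded for all $c'\ge c$. So we need only check gaps
that are created or gain edges.

The gap of a new index is either empty or part of the old gap of the index whose
instance it copies. An existing gap gains edges only in Prune, because an edge is
entered only when its lifetime is an index. When the indices between $i$ and $j$
are deleted, $\CA_i$ holds the new gap of $j$ by $(*)$. That gap is
$g(i)$-bounded by Theorem~\ref{thm:sieve}, and $g(i)\le g(j)/(1-\epsilon)$. \qed

\section*{Proof of Theorem~\ref{thm:third}}

Let $H$ be the set held by $\CA_{x_1}$, let $D$ be the gap of $x_1$, and put
$c=g(x_1)/(1-\epsilon)$. By $(*)$, $H$ and $D$ partition $E_t$ according to
lifetime. Both are $c$-bounded by Theorems~\ref{thm:sieve} and~\ref{thm:gap}. Let
$O$ be an optimal set.

(a) Partition $O$ into $X$ and $Y$ as follows. In an element stream, let
$X=O\cap H$. In a TDN, the hypothesis makes each $R_{E_t}(v)$ equal to $R_H(v)$ or
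to $R_D(v)$, and we put $v$ in $X$ in the first case. Since $|X|+|Y|\le k$,
\[
\OPT_t\le f_H(X)+f_D(Y)\le(3+\epsilon)c.
\]

(b) Every path has at most one edge, so
\[
\OPT_t\le f_H(O)+f_D(O)\le(4+2\epsilon)c.
\]
Substituting for $c$ gives both claims. \qed

\section*{Proof of Theorem~\ref{thm:false}}

In both parts, one group arrives at each of the times $1,\dots,4$ and starts a
fresh instance. We arrange that the second instance is pruned at time $3$. The
first then expires, so the output at time $4$ comes from the third. That instance
has never seen the second group, which is still live.

(a) Take matchings $A$ and $B$ of $k$ directed edges each, and a directed path
with $2n$ edges, all three node-disjoint. Let $M$ and $M'$ be the odd and even
edges of the path. Send $A,M,B,M'$ in this order.

A fresh instance fed $A$ or $B$ has $\Delta=2$. Until it is full, a candidate
takes at least one end of each edge, so all candidates fill up. One with threshold
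in $(1,2]$ takes the $k$ tails, so the value is $2k$. As long as the held edges
remain a matching, $\Delta$ stays $2$, and neither the candidates nor the value
change.

At time $3$ the first and third instances hold the matchings $A\cup M\cup B$ and
$B$. Both have value $2k$, so the second is pruned. At time $4$ the third holds
the matching $B\cup M'$ and outputs the tails of $B$, whose spread in $E_4$ is
$2k$. But $E_4$ contains the whole path, so $\OPT_4\ge2n+1$.

(b) Take an integer $m>\max\{2k,1/\epsilon\}$. Let $J$ consist of $k$ disjoint
out-stars with $m$ nodes each. On new nodes, let $K$ join a hub to all nodes of
$k$ disjoint $m$-sets $U_1,\dots,U_k$. For $i=1,\dots,k$, let $Q$ join a new node
$o_i$ to $U_i$ and to $m-1$ private leaves. Let $J',K',Q'$ be a second copy that
shares only the $o_i$ with the first. Send $J\cup K$, $Q$, $J'$, $K'\cup Q'$.
Within a batch, examine star centers before hubs, and hubs before the $o_i$.

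In the first and third instances all thresholds exceed $1$, so no leaf is taken.
Candidates with $\theta\le m$ fill up with star centers and have spread $km$.
Those with $\theta>m$ take the hub, of spread $km+1$, after which no node has gain
above $m$. At time $3$ the two values are $km+1$ and $km\ge(1-\epsilon)(km+1)$, so
the second instance is pruned. At time $4$ the output is the hub of $K'$, of spread
$km+1$, while $\{o_1,\dots,o_k\}$ has spread $k(4m-1)$. This set is optimal, since
no node has spread above $4m-1$ except the hub of $K'$, and a $k$-set containing
that hub has spread at most $km+1+(k-1)(3m-1)\le k(4m-1)$. Let $m\to\infty$. \qed

\end{document}
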